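\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[square,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{property}{Property}
\newtheorem{fact}{Fact}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\DPR}{\mathrm{DPR}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Dichotomy for Microfoundations of Strategic Classification}
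\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model of how individuals respond to a classifier is useful to the extent that it constrains what happens in aggregate. We determine which models constrain the retraining of a linear classifier. For every smooth model of agent behavior that allows linear changes of the feature coordinates, the answer depends on one condition: the symmetry of a Slutsky matrix, which is the first-order signature of utility maximization.

If the condition holds, repeated gradient descent on the 0-1 loss follows a potential and finds an approximately locally stable classifier in polynomial time, however strong the feedback. If it fails for one kind of agent at one classifier, then populations of that kind alone approximate every smooth dynamical system up to a rescaling of time, and finding a locally stable classifier is PPAD-hard. Under a nondegeneracy condition we characterize the aggregate content of a model exactly: the closure of its rescaled decoupled risks consists either of the symmetric functions or of all smooth functions.

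The noisy response model of Jagadeesan, Mendler-D\"unner and Hardt fails the condition at every noise level. Even with identical agents and Euclidean costs, the base distribution can be chosen so that retraining approximates any planar flow. We give a model of imperfect agents that has the properties they proposed and also guarantees convergence.
\end{abstract}

\section{Introduction}

Economists who set out to derive aggregate laws from individual behavior met an obstacle in the early 1970s. \citet{S72}, \citet{M74} and \citet{D74} showed that utility maximization by every consumer places almost no restriction on market excess demand. Price adjustment in an economy of rational agents can therefore follow essentially any path. The lesson was that an assumption about individuals has to be judged by what remains of it after aggregation.

Strategic classification faces the same question. Its standard model has agents best-respond to a classifier that they know exactly \citep{HMPW16}. \citet{JMH21} showed that this model is a brittle basis for studying retraining, and proposed searching the whole space of response models for a better one. They found that a smoothness property guarantees a locally stable classifier, by Brouwer's theorem, and they put forward \emph{noisy response} as a candidate.

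A fixed point theorem does not say whether retraining reaches the fixed point, or whether any efficient procedure does. This leaves open a basic question about the search for microfoundations: \emph{which assumptions about individuals guarantee that retraining settles, and what else do such assumptions imply in aggregate?}

\subsection{Our work}

We answer this question for linear classifiers and smooth models of behavior. A model specifies how groups of agents respond to a decision rule. It leaves free the size and label of each group, and the linear map that turns a group's attributes into recorded features. We do not assume that agents have costs or utilities, or that they optimize anything.

\subsubsection{Symmetric microfoundations}
Let $a(s,s')$ be the probability that an agent who has adapted to classifier $s$ is accepted by classifier $s'$. By analogy with consumer theory, we call $\partial_s\partial_{s'}a$ at $s'=s$ the \emph{Slutsky matrix}. The envelope theorem shows that it is symmetric for utility maximizers. Symmetry makes repeated gradient descent an ordinary gradient method, so it converges without convexity of the loss or weak feedback (Theorem~\ref{thm:conv}). For utility maximizers, the objective that it climbs is the utility of the positively labeled agents minus that of the negatively labeled agents.

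\subsubsection{Limitations of all other microfoundations}
Our main results are converses. Suppose that the Slutsky matrix of one kind of agent is asymmetric at one point. Then, in every dimension $d\ge2$, populations of this one kind have retraining dynamics arbitrarily close to any prescribed smooth vector field, up to a rescaling of time (Theorem~\ref{thm:univ}). Finding a locally stable classifier for them is PPAD-hard, even when the population is fully known (Theorem~\ref{thm:hard}). No model lies between the two cases.

We also identify everything that survives aggregation. For a nondegenerate model, the decoupled risks that populations can approximate are exactly the symmetric ones if the model is symmetric, and are all smooth functions otherwise (Theorem~\ref{thm:class}). In this sense there are only two nondegenerate aggregate theories of strategic classification, and one of them is vacuous.

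\subsubsection{Two models of imperfect agents}
Noisy response falls on the negative side. With two classifier parameters, this needs no heterogeneity at all: for identical agents with Euclidean costs, the choice of base distribution alone produces arbitrary dynamics (Theorem~\ref{thm:nr}). Imperfection is nevertheless compatible with convergence. We describe a model, \emph{quantal aiming}, in which agents miss their targets and plan accordingly. It is symmetric, and it has the three properties proposed by \citet{JMH21} (Proposition~\ref{prop:qa}).

\subsection{Related work}

Convergence of retraining was first proved for strongly convex losses and weak feedback \citep{PZMH20,MPZH20}. For nonconvex losses, \citet{LW24} prove convergence up to a bias that grows with the feedback, and point out that the retraining field need not be a gradient. \citet{H26} treats strong feedback when the optimal prediction is affine in the deployed one. \citet{FP26a,FP26b} allow arbitrary distribution maps by moving from a single model to a stable mixture. On the negative side, \citet{PY23} find chaos among several learners, and \citet{MPZ21} show that a stable point can maximize the performative risk. Closest to our hardness result, \citet{ACPSY26} prove that stability is PPAD-hard for a quadratic loss and a freely chosen affine distribution map. We reduce from the same problem, but must build the instance out of an arbitrary given behavior and the 0-1 loss.

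Many alternatives to exact best response have been studied, including noisy features \citep{BG20}, limited information \citep{GNETR21,CSSVZ24}, and behavioral biases \citep{EVN25,L26}. These works analyze particular models. We follow \citet{JMH21} in taking the space of models as the object of study. We know of no earlier classification of this space.

Several of our ideas come from elsewhere. The aggregation question is that of Sonnenschein, Mantel and Debreu. The positive half of the dichotomy applies the classical envelope argument \citep{R87,MS02}; relatedly, \citet{DLM17} reduce an adversarial classification game to a zero-sum game. Converses in which one violation spoils a whole class are known for cost sharing \citep{GMW14} and for markets \citep{CPY17}. Extracting polynomials by differentiating in parameters is a standard device for universal approximation \citep{LLPS93}. The operator in our key lemma is modeled on the Casimir operator of the projective action on tensor fields, an action studied by \citet{LO99}. Our nondegeneracy condition uses Rankin--Cohen brackets \citep{Z94}, and quantal aiming uses the logit rule of \citet{MP95}.

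\subsection{Setup and basic notation}\label{sec:setup}

For $\theta\in\R^d$ write $\bar\theta=(1,\theta)$, and let $f_\theta(x)=\one\{\bar\theta\cdot x\ge0\}$ for $x\in\R^{d+1}$. These are the homogeneous linear classifiers whose first weight is normalized to one. The decision-maker chooses $\theta$ from a compact convex set $\Theta\subset\R^d$ with nonempty interior. \emph{Smooth} means $C^\infty$, and smooth on a compact set means smooth on a neighborhood of it.

\paragraph{Models.} A \emph{cohort} consists of an open convex set $\Omega\subseteq\R^k$ and, for each $s\in\Omega$, a distribution $q(s)$ on $\R^{k+1}$. This is the distribution of the attributes that its members present when they face $f_s$. We require that the \emph{acceptance function}
\[
a(s,s')=\Prob_{z\sim q(s)}[f_{s'}(z)=1]
\]
be smooth on $\Omega\times\Omega$. This is the $C^\infty$ form of the aggregate smoothness property of \citet{JMH21}. Subject to it, any base distribution with any assignment of response types defines a cohort. A \emph{model} $\cM$ is a nonempty set of cohorts, possibly with different values of $k$.

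\paragraph{Populations.} A theory of behavior should not depend on the coordinates in which attributes are recorded. We therefore allow the recorded features to be $x=Bz$ for a matrix $B$, much as effort is converted into features in \citet{KR19}. Write $B^\top\bar\theta=(m(\theta),\ell(\theta))\in\R\times\R^k$ and $\pi=\ell/m$. Every pair of affine maps $(m,\ell)$ arises in this way. We call $B$ \emph{admissible} if $m>0$ and $\pi\in\Omega$ on $\Theta$. In that case $f_\theta(Bz)=f_{\pi(\theta)}(z)$, so the members face the rule $f_{\pi(\theta)}$ and respond with $q(\pi(\theta))$.\footnote{If $k\le d$, a small perturbation makes $B$ injective. Our approximation results then hold with injective $B$, under which base distributions, costs and response types all transfer to the new coordinates.}

A \emph{population} of $\cM$ is a finite mixture of groups. Group $j$ has a weight $w_j$, a label $y_j\in\{0,1\}$, a cohort from $\cM$, and an admissible matrix. The \emph{decoupled performative risk} \citep{PZMH20} is the error of $f_{\theta'}$ on the data induced by $f_\theta$:
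\begin{equation}\label{eq:dpr}
\DPR(\theta,\theta')=\sum_j w_j\Big[y_j+(1-2y_j)\,a_j\big(\pi_j(\theta),\pi_j(\theta')\big)\Big].
\end{equation}
We say that $\cM$ \emph{imitates} a smooth function $L$ on $\Theta\times\Theta$ if, for every $r$ and $\delta>0$, some population satisfies $\norm{\lambda\,\DPR+c-L}_{C^r}<\delta$ for constants $\lambda>0$ and $c$. These constants change neither minimizers nor the orbits of gradient dynamics.

\paragraph{Retraining.} For a smooth $L$, let $g_L(\theta)=\nabla_{\theta'}L(\theta,\theta')|_{\theta'=\theta}$. The \emph{retraining field} of a population is $g=g_{\DPR}$. \emph{Repeated gradient descent} is the iteration $\theta_{t+1}=\mathrm{Proj}_\Theta(\theta_t-\eta g(\theta_t))$. A point is \emph{$\epsilon$-locally stable} if
\[
\Gap(\theta):=\max_{\theta'\in\Theta}\;g(\theta)\cdot(\theta-\theta')\le\epsilon .
\]
For $\epsilon=0$ these are the fixed points of the iteration. A point is \emph{$\epsilon$-performatively stable} if $\DPR(\theta,\theta)\le\DPR(\theta,\theta')+\epsilon$ for all $\theta'\in\Theta$.

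\section{Symmetric microfoundations}\label{sec:sym}

We begin with the property that separates the two sides of the dichotomy. Complete proofs of all results are in the appendix.

\subsection{Slutsky symmetry and utility maximization}

The \emph{Slutsky matrix} of a smooth function $L$ is $S_L(\theta)_{ij}=\partial_{\theta_i}\partial_{\theta'_j}L(\theta,\theta')|_{\theta'=\theta}$. We call $L$ \emph{symmetric} if $S_L(\theta)$ is a symmetric matrix for every $\theta$. For an acceptance function, $u^\top S_a v$ measures how much adapting to a change $u$ in the classifier raises the benefit from a change $v$.

\begin{property}[Slutsky symmetry]
A cohort is \emph{symmetric} if its acceptance function is symmetric, and \emph{asymmetric} otherwise. A model is symmetric if all of its cohorts are.
\end{property}

Non-strategic cohorts have $S_a=0$, so adding them to a model preserves symmetry. Since
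\begin{equation}\label{eq:jac}
\partial_i (g_L)_j=(S_L)_{ij}+\partial_{\theta'_i}\partial_{\theta'_j}L ,
\end{equation}
a function $L$ on a convex domain is symmetric if and only if $g_L$ is a gradient.

Suppose that each agent picks a plan, possibly with a random outcome, to maximize her stake times her probability of acceptance minus the cost of the plan. Let $C(s)$ be the average cost of the plans chosen against $f_s$, each in units of the agent's stake. Nobody gains by using the plan she would have chosen against a different classifier, so
\begin{equation}\label{eq:ic}
U(s):=a(s,s)-C(s)\;\ge\; a(\tilde s,s)-C(\tilde s)\qquad\text{for all }s,\tilde s\in\Omega .
\end{equation}
We call a cohort \emph{utility maximizing} if \eqref{eq:ic} holds for some $C:\Omega\to\R$. This allows menus, costs and stakes to differ arbitrarily across its members.

\begin{proposition}\label{prop:env}
A utility maximizing cohort is symmetric. It satisfies $g_a=\nabla U$ and $\sup U-\inf U\le1$. More generally, a cohort is symmetric if and only if there is a smooth $C$ such that every $s\in\Omega$ is a critical point of $\tilde s\mapsto a(\tilde s,s)-C(\tilde s)$.
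\end{proposition}

\subsection{Convergence of retraining}

Let $D$ be the diameter of $\Theta$. Let $\beta>0$ be a common Lipschitz constant of $g$ and of the maps $\nabla_{\theta'}\DPR(\theta,\cdot)$ on $\Theta$. The next result does not require $\beta$ to be small.

\begin{theorem}\label{thm:conv}
Every population of a symmetric model has $g=\nabla\Phi$ for a potential $\Phi$ with $\Delta:=\max\Phi-\min\Phi\le1+\beta D^2$. For utility maximizing cohorts, $\Delta\le1$ and
\begin{equation}\label{eq:pot}
-\Phi(\theta)=\sum_{j:\,y_j=1}w_jU_j(\pi_j(\theta))-\sum_{j:\,y_j=0}w_jU_j(\pi_j(\theta)).
\end{equation}
\begin{enumerate}[label=\alph*),itemsep=0ex]
\item Repeated gradient descent with step size $1/(2\beta)$, run with gradient errors of norm at most $\iota$, satisfies
\[
\frac1T\sum_{t=1}^{T}\Gap(\theta_t)\le3D\sqrt{\beta\Delta/T}+4D\iota .
\]
With exact gradients and any step size at most $1/(2\beta)$, we have $\Gap(\theta_t)\to0$.
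\item For $\Theta=[0,1]^d$, an $\epsilon$-locally stable point can be found with probability $0.9$ in time polynomial in $d$, $\beta$ and $1/\epsilon$, given only $\beta$ and labeled samples from deployed classifiers.
\end{enumerate}
\end{theorem}

Equation~\eqref{eq:pot} says what retraining optimizes. A decision-maker who repeatedly lowers the error on current data is widening the utility gap between the two classes, net of manipulation costs.

\begin{remark}
The arguments of this section do not use linearity. They apply to any family of classifiers whose acceptance functions are smooth in the parameters.
\end{remark}

\section{Limitations of all other microfoundations}\label{sec:lim}

Symmetry is sufficient for convergence. One might hope for other sufficient conditions that leave room for misperception or bias. We now show that there are none.

\subsection{Arbitrary retraining dynamics}

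\begin{theorem}\label{thm:univ}
Fix any asymmetric cohort, and let $d\ge2$. For every smooth $v:\Theta\to\R^d$, every $r$ and every $\delta>0$, there are a population formed from this one cohort and a number $\lambda>0$ such that $\norm{\lambda g-v}_{C^r}<\delta$.
\end{theorem}

\begin{proof}[Proof sketch]
The labels supply signs in \eqref{eq:dpr}, so the imitated functions form a closed linear space. Changes of features act on $\theta$ by projective maps. Dilations isolate Taylor terms, and an asymmetry yields the field of an infinitesimal rotation. The non-affine projective maps raise the degree of a polynomial. We compose them with derivatives, which lower it, and show that the resulting operator is invertible on the polynomials that we need. Induction on the degree then gives all polynomial fields. See Appendix~\ref{app:univ}.
\end{proof}

The approximation includes derivatives. So every behavior that persists under $C^1$ perturbations occurs in retraining, including hyperbolic limit cycles and, for $d\ge3$, chaotic hyperbolic sets.

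\begin{corollary}\label{cor:iff}
A model is symmetric if and only if the following holds for every $d$, every $\Theta$ and every population: for all small enough step sizes, repeated gradient descent satisfies $\Gap(\theta_t)\to0$ from every starting point.
\end{corollary}

\subsection{Intractability of stable points}

The difficulty is not specific to gradient descent. Call a cohort \emph{computable} if, at each fixed rational point $(s,s)$, the derivatives of $a$ of order at most two can be computed to accuracy $\rho$ in time polynomial in $1/\rho$. Call it \emph{responsive} if $u^\top S_a(s)u\neq0$ for some $s$ and $u$.

\begin{theorem}\label{thm:hard}
Let $\cM$ contain a computable asymmetric cohort. There is a constant $c>0$ for which the following problem is PPAD-hard: given a population of $\cM$ with $\Theta=[0,1]^d$, described by rational weights and matrices, find a $cd^{-9}$-locally stable point. The hard instances have $O(d^2)$ groups and $\beta=O(1)$.

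Suppose that $\cM$ also contains a computable responsive cohort, possibly the same one. Then finding a $cd^{-9}$-performatively stable point is PPAD-hard as well, even when $\DPR(\theta,\cdot)$ is strongly convex on $\Theta$ for every $\theta$.
\end{theorem}

The behavior is fixed in advance, and the reduction chooses only the population. By Theorem~\ref{thm:conv}, a symmetric model allows local stability at the same accuracy in polynomial time, without any description of the population.

\subsection{What survives aggregation}

The retraining field is only part of the aggregate picture. The decoupled risk also determines repeated risk minimization, performative stability and performative optimality. To say which decoupled risks occur, we must exclude degenerate models, such as one in which nobody responds.

A \emph{section} of $\cM$ is a function $\alpha(t,t')=a(s+tu,s+t'u)$, defined near the origin, where $a$ belongs to a cohort of $\cM$, $s\in\Omega$ and $u\in\R^k$. If its Taylor term of degree $n\ge2$ is $\sum_ic_it^it'^{\,n-i}$, put
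\[
I_n(\alpha)=\sum_{i=1}^{n-1}(-1)^i\binom{n-2}{i-1}c_i .
\]

\begin{property}[Nondegeneracy]
A model is \emph{nondegenerate} if the gradients of its sections at the origin span $\R^2$ and, for each $n\ge2$, some section has $I_n(\alpha)\neq0$.
\end{property}

A model is thus degenerate only if a single linear differential identity holds for all of its cohorts, at all classifiers and in all directions. Section~\ref{sec:qa} shows that logit choice among at most two plans already avoids this.

\begin{theorem}\label{thm:class}
Let $d\ge2$ and let $\cM$ be nondegenerate.
\begin{enumerate}[label=\alph*),itemsep=0ex]
\item If $\cM$ is symmetric, it imitates exactly the symmetric functions on $\Theta\times\Theta$.
\item Otherwise, it imitates every smooth function on $\Theta\times\Theta$.
\end{enumerate}
The hypothesis is necessary: a degenerate model fails to imitate some symmetric function.
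\end{theorem}

In a market, income effects destroy Slutsky symmetry in aggregate. Here symmetry survives, and it is the only restriction that does. In particular, Theorem~\ref{thm:conv} does not extend to the stronger solution concepts.

\begin{corollary}\label{cor:no}
Let $d\ge2$ and let $\cM$ be nondegenerate, symmetric or not.
\begin{enumerate}[label=\alph*),itemsep=0ex]
\item For every continuous $G:\Theta\to\Theta$ and $\delta>0$, there is a population for which, at every $\theta$, all minimizers of $\DPR(\theta,\cdot)$ lie within $\delta$ of $G(\theta)$.
\item There is a population for which no $\theta$ is a local minimizer of $\DPR(\theta,\cdot)$.
\item For all smooth $\Psi$ and $\Phi$, the model imitates a function $L$ with performative risk $L(\theta,\theta)=\Psi(\theta)$ and retraining field $g_L=\nabla\Phi$.
\end{enumerate}
\end{corollary}

\section{Two microfoundations based on imperfect agents}\label{sec:models}

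\subsection{Noisy response}

Under noisy response \citep{JMH21}, an agent with features $x$ draws $\xi\sim\mathcal N(0,\sigma^2I)$ and moves to a maximizer of $\gamma f_{\theta+\xi}(x')-c(x,x')$. With one parameter every function is symmetric, so the one-dimensional examples of that paper cannot reveal an asymmetry. Two parameters suffice. The next theorem uses no change of coordinates: all agents share one cost function, one stake and one noise level.

\begin{theorem}\label{thm:nr}
Let $d=2$, $0\notin\Theta$ and $c(x,x')=\norm{x-x'}_2$. Fix any $\sigma>0$, $\gamma>0$ and $p\in[0,1)$. Suppose that a random fraction $p$ of the agents is non-strategic and the rest follow noisy response. For every smooth $v:\Theta\to\R^2$, every $r$ and every $\delta>0$, there is a base distribution with a smooth, compactly supported density whose decoupled risk is smooth and whose retraining field satisfies $\norm{\lambda g-v}_{C^r}<\delta$ for some $\lambda>0$.
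\end{theorem}

In particular, retraining under noisy response can circle forever and stay away from all locally stable points, however small the step size. It also follows that some noisy response cohort is asymmetric. Once changes of coordinates are allowed, Theorem~\ref{thm:univ} therefore applies to it in every dimension $d\ge2$.

\subsection{Quantal aiming}\label{sec:qa}

A noisy response agent treats her mistaken view of the classifier as exact. Consider instead an agent who knows that her plans are carried out imprecisely.

Fix a compactly supported distribution $\mu_0$ of planned changes $u$, a continuous cost $c(u)$, a stake $\gamma>0$ and a temperature $\tau>0$. Let $\xi$ be an execution error with a smooth, compactly supported density. An agent with attributes $x$ who faces $f_s$ draws a plan from
\begin{equation}\label{eq:qa}
\mu_{x,s}(du)\;\propto\;\exp\Big(\frac{\gamma\,\Prob_\xi[f_s(x+u+\xi)=1]-c(u)}{\tau}\Big)\,\mu_0(du)
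\end{equation}
and presents $x+u+\xi$. \emph{Quantal aiming} is the model of all cohorts obtained in this way from a compactly supported distribution of $x$. Such agents can both undershoot and overshoot the decision boundary.

\citet{JMH21} propose three properties. The first is aggregate smoothness. The \emph{expenditure constraint} asks that no realized change cost more than $\gamma$. For threshold classifiers on $\R$, \emph{expenditure monotonicity} asks in addition that lowering the threshold never turn an agent's acceptance into a rejection.

\begin{proposition}\label{prop:qa}
Quantal aiming has smooth acceptance functions, and it is utility maximizing and nondegenerate. A cohort satisfies the expenditure constraint if $c(u+\xi)<\gamma$ for all possible $u$ and $\xi$. For threshold classifiers on $\R$, such a cohort also satisfies expenditure monotonicity if $c$ is convex and $\mu_0$ is uniform on an interval.
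\end{proposition}

The social burden comparison of \citet{JMH21}, which rests on expenditure monotonicity, therefore applies to these cohorts. Theorem~\ref{thm:conv} adds convergence in every dimension and under mixtures with non-strategic cohorts. We also obtain an aggregate converse to Proposition~\ref{prop:env}.

\begin{corollary}\label{cor:rat}
A model is symmetric if and only if, for $d\ge2$, each of its decoupled risks can be imitated by utility maximizing agents.
\end{corollary}

\section{Discussion}

If the purpose of microfoundations is a guarantee about retraining that holds for all populations, the search through alternative models has a definite outcome. The models that work are those whose agents satisfy the first-order conditions of utility maximization. This class includes random choice, imprecise execution and inaction. Whether a proposed model belongs to it can be checked from the second derivatives of an acceptance probability.

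The negative results are worst-case statements about populations, and the factor $\lambda$ may be large. Some such loss is unavoidable: if the retraining field is within $\iota$ of that of a symmetric population, part a) of Theorem~\ref{thm:conv} shows that retraining reaches a gap of order $D\iota$. An asymmetric model may describe people well, and it may be predictive when combined with knowledge of the population. Our converses also concern homogeneous linear classifiers with the normalization of Section~\ref{sec:setup}. We leave open whether they extend to other families, and which restrictions on populations restore convergence for asymmetric agents.

\begin{thebibliography}{99}
\small
\bibitem[Anagnostides et~al.(2026)]{ACPSY26}
I.~Anagnostides, R.~Chauhan, I.~Panageas, T.~Sandholm, and J.~Yan. On the computational complexity of performative prediction. arXiv:2601.20180, 2026.

\bibitem[Bernasconi et~al.(2024)]{BCCF24}
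M.~Bernasconi, M.~Castiglioni, A.~Celli, and G.~Farina. On the role of constraints in the complexity of min-max optimization. arXiv preprint, 2024.

\bibitem[Braverman and Garg(2020)]{BG20}
M.~Braverman and S.~Garg. The role of randomness and noise in strategic classification. In \emph{Proc.\ FORC}, 2020.

\bibitem[Chen et~al.(2017)]{CPY17}
X.~Chen, D.~Paparas, and M.~Yannakakis. The complexity of non-monotone markets. \emph{Journal of the ACM}, 64(3), 2017.

\bibitem[Cohen et~al.(2024)]{CSSVZ24}
L.~Cohen, S.~Sharifi-Malvajerdi, K.~Stangl, A.~Vakilian, and J.~Ziani. Bayesian strategic classification. In \emph{Proc.\ NeurIPS}, 2024.

\bibitem[Debreu(1974)]{D74}
G.~Debreu. Excess demand functions. \emph{Journal of Mathematical Economics}, 1, 1974.

\bibitem[Dritsoula et~al.(2016)]{DLM17}
L.~Dritsoula, P.~Loiseau, and J.~Musacchio. A game-theoretic analysis of adversarial classification. arXiv:1610.04972, 2016.

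\bibitem[Ebrahimi et~al.(2025)]{EVN25}
R.~Ebrahimi, K.~Vaccaro, and P.~Naghizadeh. The double-edged sword of behavioral responses in strategic classification: Theory and user studies. In \emph{Proc.\ FAccT}, 2025.

\bibitem[Farina and Perdomo(2026a)]{FP26a}
G.~Farina and J.~C. Perdomo. The stability of online algorithms in performative prediction. arXiv:2602.24207, 2026.

\bibitem[Farina and Perdomo(2026b)]{FP26b}
G.~Farina and J.~C. Perdomo. Stabilizing performative feedback loops with minimal model deployments. arXiv:2609.14065, 2026.

\bibitem[Ghalme et~al.(2021)]{GNETR21}
G.~Ghalme, V.~Nair, I.~Eilat, I.~Talgam-Cohen, and N.~Rosenfeld. Strategic classification in the dark. In \emph{Proc.\ ICML}, 2021.

\bibitem[Gopalakrishnan et~al.(2014)]{GMW14}
R.~Gopalakrishnan, J.~R. Marden, and A.~Wierman. Potential games are necessary to ensure pure Nash equilibria in cost sharing games. \emph{Mathematics of Operations Research}, 39(4), 2014.

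\bibitem[Hardt(2026)]{H26}
M.~Hardt. Retraining seeks stable signals. arXiv:2607.15623, 2026.

\bibitem[Hardt et~al.(2016)]{HMPW16}
M.~Hardt, N.~Megiddo, C.~Papadimitriou, and M.~Wootters. Strategic classification. In \emph{Proc.\ ITCS}, 2016.

\bibitem[Jagadeesan et~al.(2021)]{JMH21}
M.~Jagadeesan, C.~Mendler-D\"unner, and M.~Hardt. Alternative microfoundations for strategic classification. In \emph{Proc.\ ICML}, 2021. arXiv:2106.12705.

\bibitem[Kleinberg and Raghavan(2019)]{KR19}
J.~Kleinberg and M.~Raghavan. How do classifiers induce agents to invest effort strategically? In \emph{Proc.\ EC}, 2019.

\bibitem[Lecomte and Ovsienko(1999)]{LO99}
P.~Lecomte and V.~Ovsienko. Projectively equivariant symbol calculus. \emph{Letters in Mathematical Physics}, 49, 1999.

\bibitem[Leshno et~al.(1993)]{LLPS93}
M.~Leshno, V.~Lin, A.~Pinkus, and S.~Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks}, 6(6), 1993.

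\bibitem[Li and Wai(2024)]{LW24}
Q.~Li and H.-T. Wai. Stochastic optimization schemes for performative prediction with nonconvex loss. arXiv:2405.17922, 2024.

\bibitem[Lv et~al.(2026)]{L26}
X.~Lv, Y.~Mao, R.~Xu, et~al. Beyond rational illusion: Behaviorally realistic strategic classification. arXiv:2605.19674, 2026.

\bibitem[Mantel(1974)]{M74}
R.~Mantel. On the characterization of aggregate excess demand. \emph{Journal of Economic Theory}, 7, 1974.

\bibitem[McKelvey and Palfrey(1995)]{MP95}
R.~McKelvey and T.~Palfrey. Quantal response equilibria for normal form games. \emph{Games and Economic Behavior}, 10, 1995.

\bibitem[Mendler-D\"unner et~al.(2020)]{MPZH20}
C.~Mendler-D\"unner, J.~C. Perdomo, T.~Zrnic, and M.~Hardt. Stochastic optimization for performative prediction. In \emph{Proc.\ NeurIPS}, 2020.

\bibitem[Milgrom and Segal(2002)]{MS02}
P.~Milgrom and I.~Segal. Envelope theorems for arbitrary choice sets. \emph{Econometrica}, 70(2), 2002.

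\bibitem[Miller et~al.(2021)]{MPZ21}
J.~Miller, J.~C. Perdomo, and T.~Zrnic. Outside the echo chamber: Optimizing the performative risk. In \emph{Proc.\ ICML}, 2021.

\bibitem[Perdomo et~al.(2020)]{PZMH20}
J.~C. Perdomo, T.~Zrnic, C.~Mendler-D\"unner, and M.~Hardt. Performative prediction. In \emph{Proc.\ ICML}, 2020.

\bibitem[Piliouras and Yu(2023)]{PY23}
G.~Piliouras and F.-Y. Yu. Multi-agent performative prediction: From global stability and optimality to chaos. In \emph{Proc.\ EC}, 2023.

\bibitem[Rochet(1987)]{R87}
J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. \emph{Journal of Mathematical Economics}, 16, 1987.

\bibitem[Sonnenschein(1972)]{S72}
H.~Sonnenschein. Market excess demand functions. \emph{Econometrica}, 40(3), 1972.

\bibitem[Zagier(1994)]{Z94}
D.~Zagier. Modular forms and differential operators. \emph{Proceedings of the Indian Academy of Sciences (Mathematical Sciences)}, 104, 1994.
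\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:sym}}

\subsection{Proof of Proposition~\ref{prop:env}}

Applying \eqref{eq:ic} at $s'$ and at $s$ gives
\[
a(s,s')-a(s,s)\;\le\;U(s')-U(s)\;\le\;a(s',s')-a(s',s).
\]
Both bounds lie in $[-1,1]$, and both equal $g_a(s)\cdot(s'-s)+O(\norm{s'-s}^2)$. Hence $\sup U-\inf U\le 1$ and $\nabla U=g_a$. Symmetry follows from \eqref{eq:jac}.

The critical point condition says that $\nabla C(s)$ is the gradient of $a$ in its first argument at $(s,s)$. By the chain rule, this is equivalent to $\nabla[a(s,s)-C(s)]=g_a(s)$. Such a $C$ exists if and only if $g_a$ is a gradient, that is, if and only if the cohort is symmetric. \qed

\subsection{Proof of Theorem~\ref{thm:conv}}

Write $g_{a_j}=\nabla U_j$. By \eqref{eq:dpr} and the chain rule, $g=\nabla\Phi$ with $\Phi=\sum_jw_j(1-2y_j)\,U_j\circ\pi_j$. For utility maximizers this is \eqref{eq:pot}, and $\Delta\le1$ by Proposition~\ref{prop:env}. In general, both $\Phi(\theta')-\Phi(\theta)$ and $\DPR(\theta,\theta')-\DPR(\theta,\theta)$ are within $\beta D^2/2$ of $g(\theta)\cdot(\theta'-\theta)$. Hence $\Delta\le1+\beta D^2$.

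\paragraph{Part a).} Let $\hat g_t$ be the gradient used at $\theta_t$, and let $u_t=\theta_{t+1}-\theta_t$. The projection satisfies
\begin{equation}\label{eq:proj}
(\hat g_t+2\beta u_t)\cdot(\theta-\theta_{t+1})\ge0\qquad\text{for all }\theta\in\Theta.
\end{equation}
Taking $\theta=\theta_t$ gives $\hat g_t\cdot u_t\le-2\beta\norm{u_t}^2$. Therefore
\[
\Phi(\theta_{t+1})-\Phi(\theta_t)\le-\tfrac32\beta\norm{u_t}^2+\iota\norm{u_t}\le-\beta\norm{u_t}^2+\frac{\iota^2}{2\beta}.
\]
Summing, the average of $\norm{u_t}^2$ over $0\le t<T$ is at most $\Delta/(\beta T)+\iota^2/(2\beta^2)$. Since $\norm{g(\theta_{t+1})-\hat g_t}\le\beta\norm{u_t}+\iota$, inequality \eqref{eq:proj} also gives
\[
\Gap(\theta_{t+1})\le D\,(3\beta\norm{u_t}+\iota).
\]
The stated bound follows by Cauchy--Schwarz and $3/\sqrt2+1<4$. The same bound holds for the gap of the iterate that follows the shortest step. If $\iota=0$, then $\sum_t\norm{u_t}^2<\infty$, so the gap tends to zero. A smaller step size corresponds to a larger value of $\beta$.

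\paragraph{Part b).} Here $D=\sqrt d$. Let $T=\lceil36d\beta(1+\beta d)/\epsilon^2\rceil$ and $\rho=\min\{1/2,\epsilon/(8\beta d)\}$. After deploying $\theta_t$, estimate the error rates of $f_{\theta_t}$ and of $f_{\theta_t\pm\rho e_i}$ for each $i$, with the sign chosen to stay in the cube. By Hoeffding's inequality, polynomially many samples make all $(d+1)T$ estimates accurate to $\rho\epsilon/(32d)$ with probability $0.9$. Each difference quotient is then within $\beta\rho/2+\epsilon/(16d)\le\epsilon/(8d)$ of the corresponding coordinate of $g(\theta_t)$. So $\iota\le\epsilon/(8\sqrt d)$, and the iterate that follows the shortest step has gap at most $\epsilon$. \qed

\section{Proofs for Section~\ref{sec:lim}}

We write $F\circ\pi$ for the function $F(\pi(\theta),\pi(\theta'))$. Consider a combination $\sum_jc_j\,a_j\circ\pi_j$ with admissible maps and $\lambda:=\sum_j|c_j|>0$. Give group $j$ weight $|c_j|/\lambda$, with label $0$ if $c_j>0$ and label $1$ otherwise. By \eqref{eq:dpr}, the combination equals $\lambda\,\DPR$ up to a constant. So the functions that $\cM$ imitates form the closure, in the $C^\infty$ topology, of the linear span of the constants and the admissible functions $a\circ\pi$.

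We use two standard facts. Polynomials are dense in the smooth functions on a compact convex set. The powers $(w\cdot\theta)^n$, for $w\in\R^d$, span the homogeneous polynomials of degree $n$.

\subsection{The Taylor terms of a model}

Let $\cG$ be the span of the constants and of the germs at $(0,0)\in\R^d\times\R^d$ of the functions $a\circ\pi$. Here $a$ comes from $\cM$, and $\pi=\ell/m$ is any ratio of affine maps with $m(0)>0$ and $\pi(0)\in\Omega$. Write $F_n$ for the homogeneous Taylor term of degree $n$ of a germ $F$. Define
\[
\cP=\bigoplus_{n\ge0}\{F_n:F\in\cG\},
\]
together with the operators
\[
T_i=\partial_{\theta_i}+\partial_{\theta'_i},\qquad K_i=\theta_i\,(\theta\cdot\nabla_\theta)+\theta_i'\,(\theta'\cdot\nabla_{\theta'}).
\]
Composition with a linear map preserves $\cG$ and $\cP$, also between different values of $d$.

\begin{lemma}\label{lem:taylor}
\begin{enumerate}[label=(\roman*),itemsep=0ex]
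\item Every $Q\in\cP$ of degree at most $N$ is the Taylor polynomial of order $N$ of some $F\in\cG$.
\item The model imitates every $Q\in\cP$ on every $\Theta$.
\item The space $\cP$ is invariant under each $T_i$ and each $K_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $F\in\cG$, then $F(t\theta,t\theta')\in\cG$ has Taylor polynomial $\sum_{n\le N}t^nF_n$. A combination of $N+1$ distinct values of $t$ isolates any single $F_n$, because the Vandermonde matrix is invertible. The claim follows by linearity.

(ii) We may assume that $Q$ is homogeneous of degree $n$. Choose $F$ as in (i), with $N\ge n$. For small $\delta>0$, each map $\theta\mapsto\pi(\delta\theta)$ that occurs in $F(\delta\theta,\delta\theta')$ is admissible on $\Theta$. By Taylor's theorem, for every $r$,
\begin{equation}\label{eq:blow}
\norm{\delta^{-n}F(\delta\theta,\delta\theta')-Q}_{C^r(\Theta\times\Theta)}=O(\delta).
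\end{equation}

(iii) Let $\psi_t(\theta)=\theta+te_i$ or $\psi_t(\theta)=\theta/(1-t\theta_i)$. In both cases $\pi\circ\psi_t$ is again a ratio of affine maps. So if $F\in\cG$, then $F\circ\psi_t\in\cG$ for small $t$. The Taylor terms of a given degree of the elements of $\cG$ form a finite-dimensional space, which is closed. It therefore contains the corresponding Taylor term of $\frac{d}{dt}F\circ\psi_t|_{t=0}$. This derivative is $T_iF$ in the first case and $K_iF$ in the second. Finally, $(T_iF)_{n-1}=T_iF_n$ and $(K_iF)_{n+1}=K_iF_n$.
\end{proof}

From now on we use the coordinates $(\theta,h)$, where $h=\theta'-\theta$. We have $K_i\theta_j=\theta_i\theta_j$ and
\begin{equation}\label{eq:kh}
K_ih_j=\theta'_i\theta'_j-\theta_i\theta_j=\theta_ih_j+\theta_jh_i+h_ih_j .
\end{equation}
In these coordinates, therefore,
\begin{equation}\label{eq:ops}
T_i=\partial_{\theta_i},\qquad K_i=\theta_i(\theta\cdot\nabla_\theta+h\cdot\nabla_h)+h_i(\theta\cdot\nabla_h)+h_i(h\cdot\nabla_h).
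\end{equation}
Let $W_{n,p}$ be the space of polynomials that are homogeneous of degree $n$ in $\theta$ and of degree $p$ in $h$. Let $X=h\cdot\nabla_\theta$ and $Y=\theta\cdot\nabla_h$. The next lemma recovers a polynomial from polynomials of lower degree in $\theta$.

\begin{lemma}\label{lem:key}
Let $n\ge1$ and $n+p\ge3$. For every $Q\in W_{n,p}$ there is an $R\in W_{n,p}$ with
\[
Q=\sum_{i=1}^dK_i(T_iR)-p\,XR .
\]
Here $T_iR\in W_{n-1,p}$ and $XR\in W_{n-1,p+1}$.
\end{lemma}

\begin{proof}
Let $R\in W_{n,p}$. By \eqref{eq:ops} and Euler's identity,
\[
\sum_iK_iT_iR=n(n+p-1)R+\sum_{i,j}h_i\theta_j\,\partial_{h_j}\partial_{\theta_i}R+p\,XR .
\]
The middle sum equals $YXR-nR$. Hence
\[
\sum_iK_iT_iR-p\,XR=\big[n(n+p-2)+YX\big]R .
\]
Equip polynomials with the inner product $\langle Q,R\rangle=(Q(\partial)R)(0)$. Multiplication by a variable is adjoint to differentiation in that variable, so $Y=X^*$. Thus $YX$ is positive semidefinite on $W_{n,p}$. Since $n(n+p-2)>0$, the operator in brackets is positive definite on $W_{n,p}$, and so it is onto.
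\end{proof}

For $n=p=1$, the kernel of the operator in brackets is spanned by the forms $\theta_ih_j-\theta_jh_i$. This is the algebraic reason why Slutsky symmetry survives aggregation.

\subsection{Proofs of Theorem~\ref{thm:univ} and Corollary~\ref{cor:iff}}\label{app:univ}

\begin{lemma}\label{lem:seed}
Let $d\ge2$ and let $\cM$ contain an asymmetric cohort. Then $\cP$ contains $h_i$ and $\theta_jh_i+\frac12h_ih_j$ for all $i$ and $j$. If $\cM$ also contains a responsive cohort, there is a constant $c_0$ such that $h_i^2+c_0\theta_i^2\in\cP$ for all $i$.
\end{lemma}

\begin{proof}
Choose $s$, $u$ and $v$ with $u^\top Sv\neq v^\top Su$, where $S=S_a(s)$. For $i\neq j$, take the quadratic Taylor term of $a\circ\pi$ with $\pi(\theta)=s+\theta_iu+\theta_jv$. Subtract the same term with $u$ replaced by $-u$, and halve the result. This leaves
\[
Q_{ij}=c\,\theta_i\theta_j+c'\,\theta'_i\theta'_j+(u^\top Sv)\,\theta_i\theta'_j+(v^\top Su)\,\theta_j\theta'_i\in\cP,
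\]
where $c$ and $c'$ do not depend on $i$ and $j$. The difference $Q_{ij}-Q_{ji}$ is a nonzero multiple of $\theta_i\theta_j'-\theta_j\theta_i'=\theta_ih_j-\theta_jh_i$. Applying $T_i$ gives $h_j\in\cP$. Hence the polynomial \eqref{eq:kh} lies in $\cP$ for all $i$ and $j$, including $i=j$. Subtracting $\theta_ih_j-\theta_jh_i$ from it and halving gives $\theta_jh_i+\frac12h_ih_j$.

For a responsive cohort, take $\pi(\theta)=s+\theta_iu$ with $u^\top S_a(s)u\ne0$. The quadratic Taylor term is a combination of $\theta_i^2$, $\theta_i'^2$ and $\theta_i\theta_i'$ in which the last coefficient is nonzero. Now use $2\theta_i\theta_i'=\theta_i^2+\theta_i'^2-h_i^2$ and $\theta_i'^2-\theta_i^2=K_ih_i\in\cP$.
\end{proof}

For a polynomial $Q$, let $[Q]=h\cdot g_Q(\theta)$ be its part of degree one in $h$.

\begin{lemma}\label{lem:fields}
Let $d\ge2$ and let $\cM$ contain an asymmetric cohort. Then every element of every $W_{n,1}$ equals $[F]$ for some $F\in\cP$.
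\end{lemma}

\begin{proof}
By \eqref{eq:ops}, $K_i$ never lowers the degree in $h$, and it maps polynomials free of $h$ to polynomials free of $h$. So $[K_iF]=[K_i[F]]$.

Lemma~\ref{lem:seed} covers $n\le1$. Let $n\ge2$ and $Q\in W_{n,1}$, and take $R$ from Lemma~\ref{lem:key}. By induction, there are $F^{(i)}\in\cP$ with $[F^{(i)}]=T_iR$. Then $F=\sum_iK_iF^{(i)}$ lies in $\cP$, and $[F]=[\sum_iK_iT_iR]=[Q+XR]=Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
Let $\cM$ consist of the given cohort. Approximate $v$ in $C^r$ by a polynomial field. By Lemma~\ref{lem:fields}, this field is $g_F$ for some $F\in\cP$. By Lemma~\ref{lem:taylor}(ii), some $\lambda\,\DPR+c$ is arbitrarily close to $F$ in $C^{r+1}$. Then $\lambda g$ is arbitrarily close to $g_F$ in $C^r$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
For symmetric models this is Theorem~\ref{thm:conv}. Otherwise, let $\Theta$ be the disk of radius $3$ in $\R^2$. Let $-v(\theta)=(1-\norm\theta^2)\theta+J\theta$, where $J$ is the rotation by a right angle. On the annulus $\frac12\le\norm\theta\le2$, the field $-v$ does not vanish, and on both boundary circles it points strictly into the annulus. By Theorem~\ref{thm:univ}, the same is true of $-g$ for some population. For all small step sizes, iterates that start in the annulus stay there. Since $\Gap(\theta)\ge\norm{g(\theta)}$ on the annulus, the gap is bounded away from zero.
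\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

We use Theorem~4.4 of \citet{BCCF24}, in the form stated by \citet{ACPSY26}.

\begin{fact}\label{fact:vi}
There is a constant $\epsilon_0\in(0,1]$ for which the following problem is PPAD-hard. The input is a rational vector $b$ and a rational matrix $A$ whose absolute row and column sums are at most $1$. The task is to find $\theta\in[0,1]^d$ with $(A\theta+b)\cdot(\theta-\theta')\le\epsilon_0$ for all $\theta'\in[0,1]^d$.
\end{fact}

Note that $\norm A_2\le1$. If $|b_i|>1$, the sign of $(A\theta+b)_i$ is constant on the cube. We can then fix $\theta_i$ at the endpoint where it contributes nothing to the gap. After eliminating all such coordinates at once, we may assume that $\norm b_\infty\le2$.

\paragraph{Gadgets.} Restrict $\cM$ to the one or two cohorts in the statement, and work first in dimension two. Modulo constants, the Taylor polynomials of order two of the elements of $\cG$ form a finite-dimensional space. It has a basis that comes from finitely many functions $a\circ\pi$. By continuity, the maps $\pi$ can be taken to have rational coefficients. By Lemmas~\ref{lem:seed} and~\ref{lem:taylor}(i), the space contains
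\[
h_1,\qquad\theta_2h_1+\tfrac12h_1h_2,\qquad\text{and, in the responsive case,}\quad h_1^2+c_0\theta_1^2 .
\]
The coordinates of these polynomials in the basis solve a fixed nonsingular linear system. The entries of this system, and the constant $c_0$, are fixed rational functions of derivatives of acceptance functions at rational points.\footnote{Responsiveness is an open condition, so $s$ and $u$ in the proof of Lemma~\ref{lem:seed} can be taken rational.} So for rational $\delta>0$, the coordinates can be approximated to within $\delta^3$ by rationals, in time polynomial in $1/\delta$.

Now rescale as in \eqref{eq:blow}. For each of the polynomials above we obtain a \emph{gadget}: a combination of $O(1)$ admissible functions with rational data and coefficients of size $O(\delta^{-2})$. The first and second derivatives of the gadget are within $O(\delta)$ of those of the polynomial on $[0,1]^2\times[0,1]^2$. All implied constants depend only on the cohorts.

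\paragraph{The population.} Consider
\[
L=\sum_ib_ih_i+\sum_{i,j}A_{ij}\big(\theta_jh_i+\tfrac12h_ih_j\big)+2\sum_i\big(h_i^2+c_0\theta_i^2\big),
\]
where the last sum is present only in the responsive case. Then $g_L(\theta)=A\theta+b$. Replace each term by its gadget, with the coordinates $(i,j)$ substituted for $(1,2)$ and with $i=j$ allowed. Up to a constant, the result is $\tilde L=\lambda\,\DPR$ for a population of $O(d^2)$ groups, where $\lambda=O(d^2\delta^{-2})$. Each group depends on at most two coordinates and has bounded second derivatives, so $\beta=O(1)$.

The gradient and the Hessian of $\tilde L-L$ have norm $O(d^2\delta)$. Take $\delta=1/(Nd^3)$, where the constant integer $N$ is large enough that both norms are at most $\epsilon_0/(2d)$. Then $\lambda=O(d^8)$, and the construction takes polynomial time. The cube has diameter $\sqrt d$, so every $\theta$ with $\lambda\Gap(\theta)\le\epsilon_0/2$ solves the problem in Fact~\ref{fact:vi}. This proves the first claim.

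\paragraph{Performative stability.} In the responsive case, the Hessian of $L$ in $\theta'$ is $\frac12(A+A^\top)+4I$. So the eigenvalues of the Hessian of $\tilde L$ in $\theta'$ lie in $[2,6]$, and $\DPR(\theta,\cdot)$ is strongly convex. Let $\theta$ be $\epsilon$-performatively stable. Comparing $\theta$ with $\theta+t(\theta'-\theta)$, for $\theta'\in\Theta$ and $t\in(0,1]$, gives
\[
\lambda\Gap(\theta)\le\lambda\epsilon/t+3td .
\]
Take $t=\epsilon_0/(12d)$. The right side is at most $\epsilon_0/2$ whenever $\epsilon\le\epsilon_0^2/(48d\lambda)$. This holds for $\epsilon=cd^{-9}$ with a small enough constant $c$. \qed

\subsection{Proofs of Theorem~\ref{thm:class} and Corollary~\ref{cor:no}}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
We determine $\cP$ and then pass to the closure.

\paragraph{Step 1: one dimension.} For $d=1$, with variables $(t,t')$, we claim that $\cP$ contains every polynomial. Nondegeneracy gives those of degree at most one. Let $n\ge2$, and suppose that $\cP$ contains all forms of degree $n-1$. We have
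\[
K(t^it'^j)=i\,t^{i+1}t'^j+j\,t^it'^{j+1}.
\]
If $K$ annihilates $\sum_{i=0}^{n-1}c_it^it'^{\,n-1-i}$, then $(i-1)c_{i-1}+(n-1-i)c_i=0$ for $0\le i\le n$, where $c_{-1}=c_n=0$. The equations for $i\le n-2$ give $c_0=\dots=c_{n-2}=0$, and the one for $i=n$ gives $c_{n-1}=0$. So $K$ maps the forms of degree $n-1$ onto a hyperplane in the forms of degree $n$. This hyperplane is the kernel of $I_n$, because $i\binom{n-2}{i}=(n-1-i)\binom{n-2}{i-1}$. A section with $I_n\neq0$ supplies the remaining direction.

\paragraph{Step 2: higher dimensions.} Substituting $t=w\cdot\theta$ and $t'=w\cdot\theta'$ shows that $\cP$ contains $(w\cdot\theta)^n(w\cdot h)^p$ for all $w$, $n$ and $p$. Hence $\cP$ contains every $W_{n,0}$, every $W_{0,p}$, and $h\cdot\nabla\Phi(\theta)$ for every polynomial $\Phi$. By Lemma~\ref{lem:key} and induction on $n$, carried out for all $p\ge2$ at once, $\cP$ contains every $W_{n,p}$ with $p\ge2$.

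Thus $\cP$ contains every polynomial $Q$ for which $g_Q$ is a gradient. If $\cM$ is not symmetric, Lemma~\ref{lem:fields} supplies the remaining parts of degree one in $h$. Then $\cP$ contains all polynomials, and b) follows from Lemma~\ref{lem:taylor}(ii).

\paragraph{Step 3: the symmetric case.} Let $L$ be symmetric, so that $g_L=\nabla\Phi$ on $\Theta$ for a smooth $\Phi$. Choose polynomials $L_N\to L$ and $\Phi_N\to\Phi$ in $C^\infty$. The polynomial $L_N+h\cdot(\nabla\Phi_N-g_{L_N})(\theta)$ has field $\nabla\Phi_N$, so it lies in $\cP$. It converges to $L$, and hence $\cM$ imitates $L$.

Conversely, $S_{a\circ\pi}=(D\pi)^\top S_a(\pi)\,D\pi$, where $D\pi$ is the Jacobian. Symmetry is a closed linear condition, so a symmetric model imitates only symmetric functions. This proves a).

\paragraph{Step 4: necessity of nondegeneracy.} Fix an interior point $\theta_0\in\Theta$, and restrict an admissible $a\circ\pi$ to the line $\theta_0+te_1$. On this line $\pi$ has the form $s+\psi_c(t)u$ with $\psi_c(t)=t/(1-ct)$. So the restriction is $\alpha\circ\psi_c$ for a section $\alpha$. It has the same gradient at the origin as $\alpha$. It also has the same value of each $I_n$, because $\frac{d}{dc}\alpha\circ\psi_c=K(\alpha\circ\psi_c)$ and $I_n$ vanishes on the image of $K$.

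If $\cM$ is degenerate, the restrictions of all imitated functions therefore satisfy a common nontrivial linear relation among their Taylor coefficients. But every polynomial in $(\theta_1,\theta_1')$ is symmetric, and some such polynomial violates the relation.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:no}]
By Theorem~\ref{thm:class}, the model imitates every symmetric function.

a) Let $\chi$ be a smooth bump function that equals $1$ near the origin. For any smooth $L$, the function $L-\chi(h/\rho)\,h\cdot g_L(\theta)$ has field zero, so it is symmetric. It tends to $L$ uniformly as $\rho\to0$. Symmetric functions are thus uniformly dense in the continuous functions. So some $\lambda\,\DPR+c$ is uniformly within $\delta^2/2$ of $\norm{\theta'-G(\theta)}^2$. Each minimizer $\theta'$ of $\DPR(\theta,\cdot)$ then satisfies $\norm{\theta'-G(\theta)}^2\le\delta^2$.

b) Let $\theta_0$ be an interior point. The function $L=\norm{\theta'-\theta_0}^2-2\norm h^2$ has $g_L=2(\theta-\theta_0)$, so it is symmetric. Its Hessian in $\theta'$ is $-2I$. Approximate it to within $\delta$ in $C^2$. If $\theta$ locally minimizes $\DPR(\theta,\cdot)$, then $g(\theta)\cdot(\theta-\theta_0)\le0$, which forces $\norm{\theta-\theta_0}=O(\delta)$. For small $\delta$, the point $\theta$ is then an interior local minimizer of a strictly concave function, which is impossible.

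c) Take $L=\Psi(\theta)+\Phi(\theta')-\Phi(\theta)$.
\end{proof}

\section{Proofs for Section~\ref{sec:models}}

\subsection{Proof of Theorem~\ref{thm:nr}}

It is convenient to treat the stake as a variable $\epsilon$. An agent who perceives $\phi=\theta+\xi$ sees a boundary with unit normal $n=\bar\phi/\norm{\bar\phi}$. Up to null sets, she moves along $n$ to that boundary if $-\epsilon<n\cdot x<0$, and otherwise she stays. For a smooth signed density $\nu$ with compact support in $\{x\in\R^3:\norm x>2\epsilon\}$, define
\[
A^\epsilon_\nu(\theta,\theta')=\int\nu(x)\,\Prob\big[f_{\theta'}\text{ accepts the response of }x\text{ to }f_\theta\big]\,dx .
\]
The probability includes the chance $p$ of being non-strategic. Let $A^0_\nu(\theta')=\int\nu f_{\theta'}$.

Every such $\nu$ is a difference $\nu_0-\nu_1$ of nonnegative functions of the same kind. Use these, jointly normalized, as the densities of the labels $0$ and $1$. Then $A_\nu^\gamma$ is a positive multiple of a decoupled risk, up to a constant. Let $\cF$ be the $C^\infty$ closure of the linear space of the fields of the functions $A^\gamma_\nu$. We must show that $\cF$ contains every smooth field.

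The classifiers are homogeneous, so dilating the features by $\gamma/\epsilon$ turns $A^\epsilon_\nu$ into some $A^\gamma_{\nu'}$. Hence $\cF$ contains the field of $A^\epsilon_\nu$ for every $\epsilon>0$ for which it is defined.

\paragraph{Step 1: a flux formula.} Fix $n$. An agent's classification under $f_{\theta'}$ changes when her path crosses the plane $\bar\theta'\cdot x=0$, and the change has the sign of $n\cdot\bar\theta'$. Write the crossing point as $z=(-\theta'\cdot\zeta,\zeta)$ with $\zeta\in\R^2$, and the starting point as $x=z-tn$. This change of variables has Jacobian $|n\cdot\bar\theta'|$. The crossing occurs if and only if $-\epsilon<n\cdot z<0$ and $0<t<\epsilon+n\cdot z$. Hence
\begin{equation}\label{eq:flux}
A^\epsilon_\nu-A^0_\nu=(1-p)\int_{\R^2}\int_{\{n\in S^2:\,-\epsilon<n\cdot z<0\}}\varrho_\theta(n)\,(n\cdot\bar\theta')\int_0^{\epsilon+n\cdot z}\nu(z-tn)\,dt\,dn\,d\zeta .
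\end{equation}
Here $\varrho_\theta$ is the density of $n=(n_0,n_1,n_2)$ on the sphere. For $n_0>0$ it is $n_0^{-3}$ times the Gaussian density of $\xi$ at $(n_1,n_2)/n_0-\theta$, and for $n_0\le0$ it is zero. It vanishes to infinite order at the equator, so it is smooth in $(\theta,n)$.

The integrand vanishes unless $z$ lies in a compact subset of $\{\norm z>\epsilon\}$. Complete $z/\norm z$ to an orthonormal frame with $E_1=\bar\theta'/\norm{\bar\theta'}$ and $E_2=(z/\norm z)\times E_1$. Parametrize
\[
n=\frac{\epsilon u}{\norm z^2}\,z+\sqrt{1-\frac{\epsilon^2u^2}{\norm z^2}}\;(E_1\cos\omega+E_2\sin\omega),\qquad t=\epsilon\tilde t .
\]
Then $n\cdot z=\epsilon u$ and $dt\,dn=\epsilon^2\norm z^{-1}d\tilde t\,du\,d\omega$. The angle $\omega$ ranges over $[0,2\pi]$. The pair $(u,\tilde t)$ ranges over the fixed triangle $-1<u<0$, $0<\tilde t<1+u$, which has area $\frac12$. The integrand is now smooth in $(\theta,\theta',\epsilon)$ and compactly supported in $\zeta$. It follows that $A_\nu^\epsilon$ is smooth. It also follows that, as $\epsilon\to0$ and in every $C^r$ norm,
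\begin{equation}\label{eq:exp}
A^\epsilon_\nu=A^0_\nu+\tfrac12(1-p)\epsilon^2\,b_\nu+O(\epsilon^3),\qquad b_\nu(\theta,\theta')=\int_{\R^2}\nu(z)\,\E\big[(n\cdot\bar\theta')\,\delta_0(n\cdot z)\big]\,d\zeta ,
\end{equation}
where $\delta_0$ is the Dirac delta.

\paragraph{Step 2: the second-order term.} By homogeneity, we may replace $n$ by $\bar\phi$ inside the expectation. Put $e=\zeta/\norm\zeta$, and recall that $h=\theta'-\theta$. Then $\bar\phi\cdot z=\norm\zeta\,(\xi-h)\cdot e$. Given $\xi\cdot e=h\cdot e$, the mean of $\phi$ is $\theta+(h\cdot e)e$. Writing $\varphi_\sigma$ for the density of $\mathcal N(0,\sigma^2)$, we get
\[
b_\nu(\theta,\theta')=\int_{\R^2}\nu(-\theta'\cdot\zeta,\zeta)\,\frac{\varphi_\sigma(h\cdot e)}{\norm\zeta}\,\big[1+\theta\cdot\theta'+(h\cdot e)(\theta'\cdot e)\big]\,d\zeta .
\]
Differentiate in $\theta$ with $\theta'$ fixed, and then set $\theta'=\theta$. Since $\varphi_\sigma'(0)=0$, this gives
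\begin{equation}\label{eq:nrfield}
\nabla[b_\nu(\theta,\theta)]-g_{b_\nu}(\theta)=\varphi_\sigma(0)\int_{\R^2}\nu(-\theta\cdot\zeta,\zeta)\,\frac{\theta-(\theta\cdot e)e}{\norm\zeta}\,d\zeta .
\end{equation}

\paragraph{Step 3: all fields.} By \eqref{eq:exp}, the space $\cF$ contains
\[
\nabla A_\nu^0(\theta)=\int_{\R^2}\nu(-\theta\cdot\zeta,\zeta)\,\zeta\,d\zeta .
\]
Since $p<1$, it then also contains $g_{b_\nu}$.

Fix a unit vector $e$ and a polynomial $P$ in one variable. Take $\nu(x_0,\zeta)=\chi(x_0)P(-x_0)\kappa(\zeta)$. Here $\chi$ is a smooth cutoff that equals $1$ on a large interval, and $\kappa$ is a smooth probability density whose support shrinks to $e$. In the limit, $\nabla A^0_\nu$ becomes $P(\theta\cdot e)\,e$. These fields span the gradients of all polynomials, so $\cF$ contains every smooth gradient field.

The right side of \eqref{eq:nrfield} therefore lies in $\cF$. The same limit shows that $P(\theta\cdot e)(\theta-(\theta\cdot e)e)\in\cF$. The field $P(\theta\cdot e)(\theta\cdot e)e$ is a gradient, so $P(\theta\cdot e)\,\theta\in\cF$. By linearity and density, $\cF$ contains $F(\theta)\,\theta$ for every smooth scalar function $F$.

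Finally, $\Theta$ is compact and convex and misses the origin. So it lies in an open half-plane on which polar coordinates $(\rho,\omega)$ are smooth. Extend $v$ smoothly to $\R^2$, let $v_\omega$ be its angular component, and fix an angle $\omega_0$ in the half-plane. Put
\[
\Phi(\rho,\omega)=\int_{\omega_0}^\omega\rho\,v_\omega(\rho,\omega')\,d\omega'.
\]
Then $v-\nabla\Phi$ has no angular component, so it equals $F(\theta)\,\theta$ for a smooth $F$. Hence $v\in\cF$. \qed

\subsection{Proofs of Proposition~\ref{prop:qa} and Corollary~\ref{cor:rat}}

\begin{proof}[Proof of Proposition~\ref{prop:qa}]
The probability $\Prob_\xi[f_s(x+u+\xi)=1]$ is smooth in $(s,x,u)$, as one sees by integrating first over the coordinate of $\xi$ whose weight is one. Since $x$ and $u$ range over compact sets, the acceptance function is smooth.

By the Gibbs variational principle, $\mu_{x,s}$ maximizes
\[
\gamma\,\Prob_{u\sim\mu,\,\xi}[f_s(x+u+\xi)=1]-\E_{u\sim\mu}\,c(u)-\tau\,\mathrm{KL}(\mu\,\|\,\mu_0)
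\]
over all distributions $\mu$. The last two terms do not involve $s$. Dividing by $\gamma$ and averaging over $x$ gives \eqref{eq:ic}. The expenditure constraint holds under the stated condition because the realized change is $u+\xi$.

\paragraph{Nondegeneracy.} Let $k=1$ and $x=(0,1)$, and let $\mu_0$ be uniform on the two plans $(j,0)$ with $j\in\{0,1\}$. Let $\xi=(\xi_0,\xi_1)$ have independent coordinates with $\E\xi_1=0$. Let the density of $\xi_0$ equal $\rho_0$ near $0$ and $\rho_1$ near $-1$, where $0<\rho_0<\rho_1$. For small $|s|$, plan $j$ is accepted with probability $F_j(s)=F_j(0)+\rho_js$, and $F_1(0)>F_0(0)$. Near the origin, therefore,
\[
a(s,s')=F_0(s')+\psi(s)\,\big(F_1(s')-F_0(s')\big),
\]
where $\psi$ is the logistic function of a nonconstant affine function of $s$.

This expression is affine in $s'$. So for the section at $s$, the value of $I_n$ is a nonzero multiple of $\psi^{(n-1)}(s)$. No derivative of $\psi$ vanishes on an interval, so each $I_n$ is nonzero for some section. Moreover, $\partial_sa(0,0)\neq0$, while the cohort with only the plan $(0,0)$ has gradient $(0,\rho_0)$. These two gradients span $\R^2$.

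\paragraph{Expenditure monotonicity.} Let $f_\theta(x)=\one\{x\ge\theta\}$ on $\R$, and let $\mu_0$ be uniform on an interval $I$. By \eqref{eq:qa}, the planned margin $w=x+u-\theta$ has density proportional to
\[
\exp\big(\gamma\,\Prob[\xi\ge-w]/\tau\big)\,\kappa(w+\theta-x),\qquad\text{where }\kappa(u)=e^{-c(u)/\tau}\one\{u\in I\}.
\]
The first factor does not depend on $\theta$, and $\kappa$ is log-concave. So the law of $w$ decreases with $\theta$ in the likelihood ratio order, and each of its quantiles is nonincreasing in $\theta$. Let an agent's response type consist of a uniformly random quantile level and an independent value of $\xi$. She is accepted if and only if $w+\xi\ge0$. Acceptance at $\theta$ therefore implies acceptance at every lower threshold.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rat}]
Every decoupled risk of a symmetric model is symmetric. By Theorem~\ref{thm:class} and Proposition~\ref{prop:qa}, quantal aiming imitates it. Conversely, utility maximizing agents imitate only symmetric functions. An asymmetric cohort has $k\ge2$. Taking it as the only group, with $B=I$ and with $\Theta$ a small ball around a point of asymmetry, gives a decoupled risk that is not symmetric.
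\end{proof}

\end{document}
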